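# A DE FINETTI THEOREM FOR SUBGRAPH COUNTS

Claude

*Autonomous unpublished manuscript*

We determine all infinite exchangeable random graphs for which the probability of a finite graph depends only on its counts of subgraphs of bounded size. No positivity, ergodicity or exponential form is assumed. We show that (i) these laws are exactly the mixtures of Erdős–Rényi graphs and of deterministic block models with a bounded number of blocks; (ii) the classification is unchanged if the counts determine log-probabilities only up to an error $o(n\log n)$, and this order is sharp; and (iii) an error $o(n^2)$ already confines everything but the Erdős–Rényi part to a class of $2^{o(n^2)}$ graphs. Consequently, if a prior on graphons has a nondegenerate Erdős–Rényi graph in its support and its posterior is a function of finitely many subgraph counts, then the prior is parametric.

*AMS subject classifications:* Primary 60G09, 62B05; secondary 05C80, 62C10.

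*Keywords and phrases:* Exchangeability, sufficiency, extremal families, graphons, exponential random graph models, projective limits.

## 1. Introduction

A statistical model can be specified by naming the features of the data that matter and asking which laws, consistent across sample sizes, depend on those features alone. For binary sequences and the number of ones, the answer is de Finetti's theorem. Lauritzen [13] and Diaconis and Freedman [4] developed this question into a general theory. Orbanz [20] carried it over to Bayesian nonparametrics, where sufficient statistics of the finite marginals yield both an ergodic decomposition and a rule for updating the posterior. For network data, he suggests building priors from projective systems of exponential families [20, Sec. 3.3].

The standard statistics of such families are the numbers of edges, stars, triangles and other small subgraphs [10]. It is therefore important to know which consistent laws these statistics can describe. Shalizi and Rinaldo [22] showed that the usual exponential families in these counts are not projective, and asked whether the exponential form matters in their analysis or only sufficiency does. Many other laws are conceivable: one may choose the parameters separately for each sample size, mix over them, use nonlinear functions of the counts, or forbid some subgraphs altogether.

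We find all solutions when the size of the counted subgraphs is bounded. They are mixtures of two kinds of random graph. In the first, edges are independent and identically distributed. In the second, vertices receive independent labels from a finite set, and the labels determine the edges (Theorem 2.2). The result is stable. Under any other law, there are arbitrarily large graphs with the same counts whose probabilities differ by a factor $n^{cn}$. If the law has non-constant components with edge probabilities strictly between zero and one, the factor is $e^{cn^2}$ (Theorem 2.3).

Much of the difficulty lies in laws without full support, such as bipartite, core–periphery and threshold graphs. One cannot change a few edges of such a graph without risking probability zero. Our main tool, Lemma A.1, adjusts all small subgraph counts exactly while remaining within a prescribed class of graphs.

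**Article structure.** Sec. 2 states the theorems, Sec. 3 gives examples, and Sec. 4 discusses earlier work. App. A contains the proofs, and App. B lists the published results they use.

**Notation.** Graphs are simple and undirected, $|g|$ is the number of vertices of $g$, and $g[A]$ is the subgraph induced on $A$. A vertex set is *homogeneous* if it is a clique or an independent set. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$.

Throughout, $G$ is an exchangeable random graph on $\mathbb N$ with law $P$, and $G_n$ is its restriction to $[n]$. By the Aldous–Hoover theorem, there are a random graphon $\Theta$ and independent uniform variables $U_i$ such that the edges $ij$ are conditionally independent with probabilities $\Theta(U_i,U_j)$. The law of $\Theta$ is unique on the compact space $\mathbf W$ of graphons modulo equivalence [5]. We write $p(g):=\mathbb P(G_{|g|}=g)$, and $p_W(g)$ if $\Theta=W$.

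## 2. Results

Let $S_k(g)$ list the number of induced copies in $g$ of every graph with at most $k$ vertices. Any finite collection of subgraph counts, induced or not, is a function of some $S_k$.

**Definition 2.1.** The *defect* of $S_k$ under $P$ is
$$\Delta_k(n):=\max\Big\{\log\frac{p(g)}{p(g')}\ :\ |g|=|g'|=n,\ S_k(g)=S_k(g')\Big\}\in[0,\infty],$$
where $0/0:=1$.

Thus $\Delta_k\equiv0$ means that, given its counts, each $G_n$ is uniformly distributed.

*2.1. The extremal family.* A *deterministic block model* with $r$ blocks is a graphon that equals either $0$ or $1$ on each product $A_i\times A_j$, for some measurable partition $A_1,\dots,A_r$ of $[0,1]$.

**Theorem 2.2.** *For an exchangeable random graph, the following are equivalent.*

*(a) $\Delta_k\equiv0$ for some $k$.*

*(b) $\Delta_k(n)=o(n\log n)$ for some $k$.*

*(c) There is $r<\infty$ such that, almost surely, $\Theta$ is constant or is a deterministic block model with at most $r$ blocks.*

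*Under (a), $r$ can be bounded in terms of $k$ alone. Under (c), $k$ can be bounded in terms of $r$ alone.*

The laws satisfying (a) hence form a convex set whose extreme points are the Erdős–Rényi graphs and the deterministic block models.

*2.2. Defects of quadratic order.* A class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. We call it *small* if it has $2^{o(n^2)}$ members on the vertex set $[n]$.

**Theorem 2.3.** *Suppose $\Delta_k(n)=o(n^2)$ for some $k$. Then there is a small hereditary class $\mathcal C$ such that, almost surely, either $\Theta$ is constant, or $\Theta$ is $\{0,1\}$-valued and $G_n\in\mathcal C$ for all $n$.*

*Conversely, if $P$ has this form, there is an exchangeable law $P'$ such that $\frac12(P+P')$ satisfies $\Delta_k(n)=o(n^2)$ for some $k$.*

*2.3. Sufficient kernels and posteriors.* Sufficiency in the general sense allows any conditional law of $G_n$ given the statistic, as long as all members of the model share it. The next result covers this notion for models that contain or approximate the usual null model.

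**Corollary 2.4.** *(i) Let $\mathbf T\subset\mathbf W$ have a constant graphon with value in $(0,1)$ in its closure. Some $S_k$ is sufficient for $\{p_W:W\in\mathbf T\}$ at all sample sizes if and only if $\mathbf T$ consists of constants and of deterministic block models with a bounded number of blocks.*

*(ii) Let the prior law of $\Theta$ have such a constant in its support. The posterior given $G_n$ is a function of $S_k(G_n)$, for some $k$ and all $n$, if and only if condition (c) of Theorem 2.2 holds.*

These parameter spaces have finite dimension. Under the support condition, a nonparametric prior therefore has no posterior index, in the sense of [20], that is computed from finitely many subgraph counts. We make no claim about statistics whose order $k$ grows with $n$.

## 3. Applications and examples

**Example 3.1** (Exponential random graphs). Let $p(g)\propto\exp\langle\theta_n,S_k(g)\rangle$ on graphs with $n$ vertices. Allow $\theta_n$ to depend arbitrarily on $n$, to be integrated against a prior, or to tend to infinity. In each case $p$ is a function of $S_k$. If the resulting marginals are projective, their limit is one of the laws in Theorem 2.2(c).

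**Example 3.2** (Two cliques). Assign each vertex independently to one of two groups, and join exactly the pairs within a group. The support consists of the graphs with no independent triple and no induced path on three vertices. Within this class, the number of edges determines the group sizes. Hence $\Delta_3\equiv0$.

**Example 3.3** (Chinese restaurant process). Join two customers of a Chinese restaurant process with parameter one if they share a table. The support consists of the disjoint unions of cliques, which $S_3$ recognizes. If the cliques have sizes $n_i$, then $p(g)=\prod_i(n_i-1)!/n!\ge1/n!$. Hence $\Delta_3(n)\le n\log n$. There are infinitely many tables, so (c) fails. The order in Theorem 2.2(b) is therefore sharp.

**Example 3.4** (Block models and latent positions). Let $W$ be non-constant, with $0<W<1$ on a set of positive measure. This includes random bipartite graphs, and core–periphery graphs in which a clique is randomly joined to an independent set. By Theorem 2.3, $\limsup_n\Delta_k(n)/n^2>0$ for every $k$. If $W$ is bounded away from $0$ and $1$, then also $\Delta_k(n)=O(n^2)$.

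## 4. Related work

*4.1. Sufficiency and projectivity.* Shalizi and Rinaldo [22] characterize projective exponential families whose natural parameter ranges over an open set common to all sample sizes. Theorem 2.2 concerns a single law with arbitrary dependence on the counts, and settles the case without exponential form for these statistics. Lauritzen, Rinaldo and Sadeghi [15] classify the Markov properties compatible with exchangeability and consistency. They also study laws that depend on the degree distribution, following Lauritzen's work on row and column sums [14]. That statistic has growing dimension. Projectivity of relational models is studied by Jaeger and Schulte [12] and, for Markov logic with two variables, by Malhotra and Serafini [18].

*4.2. Exponential random graphs.* Chatterjee and Diaconis [3] and Eldan and Gross [7] describe large exponential random graphs by a mean-field equation, which expresses the log-odds of an edge through gradients of subgraph densities. An equation of this type appears in Lemma A.4, where it has to be derived from sufficiency.

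*4.3. Techniques.* The map $M$ below is a graph version of the Magnus expansion [17], and Lemma A.1 is in the spirit of the Prouhet–Tarry–Escott problem on equal sums of powers. Lemma A.2 adapts the Kővári–Sós–Turán argument for finding blow-ups; see Nikiforov [19]. Lemma A.4(ii) is a form of a theorem of Erdős, Lovász and Spencer [9].

## APPENDIX A: PROOFS

We begin with four lemmas, which are proved in Secs. A.4–A.7. Fix $k\ge2$, write $\Delta:=\Delta_k$, and write $g\sim g'$ if $S_k(g)=S_k(g')$. We use three elementary facts repeatedly:

- Passing to an induced subgraph does not decrease $p$.
- If $g\sim g'$, then $p(g')\ge e^{-\Delta(|g|)}p(g)$.
- Suppose $A$ is a *module* of $g$, that is, all its vertices have the same neighbors outside $A$. Replacing $g[A]$ by an equivalent graph then yields a graph equivalent to $g$.

*Products and dilations.* Consider graphs whose vertices have colors in $\{1,2\}$. A *frame* is a pair of maps $\chi:\{1,2\}^2\to\{0,1\}$ and $\tau:\{1,2\}\to\{0,1\}$. It defines two operations.

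- The *product* $g*h$ is the disjoint union in which a vertex of color $c$ in $g$ is joined to a vertex of color $c'$ in $h$ iff $\chi(c,c')=1$. We write $g^j$ for powers.
- For $R=(R_1,R_2)\in\mathbb N^2$, the *dilation* $g\langle R\rangle$ replaces each vertex of color $c$ by $R_c$ copies, joined to each other iff $\tau(c)=1$. We abbreviate $g\langle m\rangle:=g\langle(m,m)\rangle$.

The product is associative, and dilations respect it. A *system* is a class $\mathcal S$ of colored graphs that contains the graph without vertices and is closed under both operations.

Integer combinations of isomorphism classes of colored graphs form a ring under $*$, graded by the number of vertices. We set all graphs with more than $k$ vertices equal to zero, and define
$$M(g):=\sum_{A\subset V(g),\ |A|\le k}g[A].$$
Then $M(g*h)=M(g)M(h)$, and $M(g)=M(g')$ implies $g\sim g'$. Each $M(g)$ is invertible, since $M(g)-1$ is nilpotent.

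A *scale* is a pair $R$ of powers of two with $\log_2\max R\le\min R$. If $F$ has $n_c$ vertices of color $c$, put $R^F:=R_1^{n_1}R_2^{n_2}$ and $|F|_R:=n_1/R_1+n_2/R_2$. The norm $\|\sum x_FF\|_R:=\sum|x_F|/R^F$ is submultiplicative. If $h$ is an induced subgraph of $g$, then
$$\|M(g)\|_R\le e^{|g|_R},\qquad\|M(g)-M(h)\|_R\le(|g|_R-|h|_R)\,e^{|g|_R}.\tag{A.1}$$
By the finite geometric series, $\|M(g)^{-1}\|_R$ is also bounded in terms of $k$ and $|g|_R$.

**Lemma A.1.** *Let $\mathcal S$ be a system, $\mathfrak G$ the group generated by $M(\mathcal S)$, and $B<\infty$.*

*(i) There is $Z\in\mathcal S$ with the following property. For every scale $R$ and every $\gamma\in\mathfrak G$ with $\|\gamma\|_R\le B$, some $X\in\mathcal S$ satisfies $M(X)=M(Z\langle R\rangle)\gamma$. Necessarily $|X|_R\le|Z|+B$.*

*(ii) There is a nonempty $Z\in\mathcal S$ such that, for every scale $R$ and every $g\in\mathcal S$ with $|g|_R\le B$,*
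$$p(g)\ge p(Z\langle R\rangle)\,e^{-\Delta(|Z\langle R\rangle|)}.$$

*Blow-ups.* Let $\mathcal K_n$ be the closed support of the law of $(\Theta(U_i,U_j))_{i<j\le n}$. These sets are compatible with relabeling and with passing to submatrices. For a symmetric $J\times J$ matrix $w$, let $w[m]$ be the array on $[J]\times[m]$ with entry $w_{ij}$ between distinct points $(i,a)$ and $(j,b)$. If $w$ has entries in $\{0,1\}$, then $w[m]$ is a graph. We call $w$ *admissible* if $w[m]\in\mathcal K_{Jm}$ for all $m$.

Define the hereditary class
$$\mathcal C:=\{g:\ \mathbb P(\Theta\text{ is }\{0,1\}\text{-valued},\ G_{|g|}=g)>0\}.$$
Adjacency matrices of its members belong to the sets $\mathcal K_n$. Put $c(1,x):=-\log x$ and $c(0,x):=-\log(1-x)$. An *$m$-blow-up* of a graph replaces each vertex by a homogeneous module of size $m$.

**Lemma A.2.** *Let $g$ be a graph on $[n]$, and let $m\to\infty$.*

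*(i) For every $w\in\mathcal K_n$, there are $m$-blow-ups $g_m$ of $g$ with*
$$-\log p(g_m)\le m^2\Big(\sum_{i<j}c(g_{ij},w_{ij})+5n+o(1)\Big).$$

*(ii) If $\mathcal C$ is small and $g\in\mathcal C$, there are $m$-blow-ups with $-\log p(g_m)=O(m\log^2m)$.*

Lemma A.2 does not say which modules are cliques. A small defect allows us to choose.

**Lemma A.3.** *Let $T$ be a symmetric $J\times J$ matrix with entries in $\{0,1\}$.*

*(i) If $\Delta(n)=o(n^2)$ and $w$ is an admissible $J\times J$ matrix, then*
$$-\log p(T[m])\le C_k\,m^2\sum_{i,j}c(T_{ij},w_{ij})+o(m^2),$$
*where $C_k$ depends only on $k$.*

*(ii) If $\Delta(n)=o(n\log n)$, $\mathcal C$ is small and $T[m]\in\mathcal C$ for all $m$, then $-\log p(T[m])=O(m\log^2m)$.*

*Densities and gradients.* We identify graphs and arrays on $[n]$ with step graphons that vanish on the diagonal cells. Let $\mathcal F$ be the set of connected graphs with $2$ to $k$ vertices, and let $t(V)=(t_F(V))_{F\in\mathcal F}$ be the homomorphism densities of a graphon $V$. Their gradients $\nabla t_F(V)$ are recalled in App. B. We call $V$ *regular on* $S\subset[0,1]^2$ if these gradients are linearly independent on $S$, and *regular* if this holds on the whole square. Put
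$$\ell(V,W):=\int V\log W+(1-V)\log(1-W),\qquad\operatorname{Ent}(V):=-\ell(V,V),$$
with $0\log0:=0$, and $\sigma(x):=e^x/(1+e^x)$.

Let $\Phi(t)$ be the supremum of $\limsup_i2|g_i|^{-2}\log p(g_i)$ over sequences with $|g_i|\to\infty$ and $t(g_i)\to t$. A diagonal argument shows that it is attained. A graphon is *approachable* if it is an $L_1$-limit of arrays $w_n\in\mathcal K_n$ along some sequence $n\to\infty$.

**Lemma A.4.** *(i) If $W$ is approachable and $V=W$ outside $\{\delta\le W\le1-\delta\}$ for some $\delta>0$, then $\Phi(t(V))\ge\ell(V,W)$.*

*(ii) There is a regular step graphon $V_*$ with values in $(0,1)$.*

*(iii) Suppose $\Delta(n)=o(n^2)$. Let $V$ be regular on $S=\{\delta\le V\le1-\delta\}$, where $\delta>0$, and let $\Phi(t(V))>-\infty$. Then there is a linear combination $L$ of the functions $\nabla t_F(V)$ such that*
$$2\int_S(\sigma(L)-V)^2\le-\Phi(t(V))-\operatorname{Ent}(V).\tag{A.2}$$
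*If $S=[0,1]^2$, then $\sigma(L)$ is approachable.*

### A.1. Proof of Theorem 2.3

Assume $\Delta(n)=o(n^2)$. The first two steps restrict the admissible matrices
$$w=\begin{pmatrix}\alpha&\beta\\ \beta&\alpha'\end{pmatrix}.$$

**(1) It is impossible that $\alpha\in\{0,1\}$ and $0<\beta<1$.** Passing to the complement of $G$ if necessary, let $\alpha=0$. We will exhibit a family of graphs whose probabilities sum to more than one.

Choose $\iota\in\{0,1\}$ with $c(\iota,\alpha')\le\log2$. Take the frame with $\chi(2,2)=\tau(2)=\iota$ and all other values zero. Let $\mathcal S$ consist of all colored graphs in which color 1 is independent, and color 2 is a clique if $\iota=1$ and independent if $\iota=0$. The product on $\mathcal S$ is commutative. Write $y$ for a single vertex of color 2.

We use scales $R=(n,r)$ with $n=Dr$. Here $r\to\infty$, while $K\le D$ are powers of two to be fixed below.

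For any $Z\in\mathcal S$, the graph $Z\langle R\rangle$ has the form $T[r]$, where each vertex of color 1 contributes $D$ indices to $T$. The corresponding matrix with entries $0,\beta,\alpha'$ is admissible, and pairs of color 1 have cost zero. Lemmas A.1(ii) and A.3(i) therefore give, for large $r$,
$$p(g)\ge e^{-C_Bnr}\qquad\text{for all }g\in\mathcal S\text{ with }|g|_R\le B.\tag{A.3}$$
The constant $C_B$ does not depend on $D$.

Define a family $\mathcal H\subset\mathcal S$ of labeled graphs with $n$ vertices of color 1 and $Kr$ of color 2. Divide the latter into $r$ fixed groups of size $K$. Require that the neighborhoods of the members of each group partition color 1 into equal parts. Then
$$\log|\mathcal H|=(1-o(1))\,nr\log K.\tag{A.4}$$

We claim that $\gamma_H:=M(H)M(y)^{-Kr}$ satisfies $\|\gamma_H\|_R\le B_0$ for all $H\in\mathcal H$, where $B_0$ depends only on $k$. Logarithms are finite series in the commutative rational algebra spanned by $\mathcal S$. Put
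$$\kappa(F):=\sum_{A\subset V(F)}(-1)^{|F|-|A|}\log M(F[A]),\qquad\text{so that}\qquad\log M(H)=\sum_{A\subset V(H)}\kappa(H[A]).$$
If the edges between the two colors do not connect $F$, then $F$ is a nontrivial product and $\kappa(F)=0$.

Next, attach a variable to each vertex, and multiply each term $F[A]$ of $M(F)$ by the variables in $A$. Then $\kappa(F)$ collects the terms of $\log M(F)$ that involve every variable. Each graph occurring in $\kappa(F)$ thus has at least as many vertices of each color as $F$. Hence $\kappa(F)=0$ if $|F|>k$, and $\|\kappa(F)\|_R=O_k(1/R^F)$ otherwise.

In $H$, a vertex of color 1 has $r$ neighbors, and a vertex of color 2 has at most $n$ neighbors of color 1. Growing spanning trees shows that there are $O_k(n^ar^b)$ sets connected by edges between the colors with $a\ge1$ vertices of color 1 and $b$ of color 2, for $a+b\le k$. The remaining connected sets are single vertices of color 2, and they contribute exactly $Kr\log M(y)$. This bounds $\log\gamma_H$ and proves the claim.

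Take $Z$ from Lemma A.1(i) with bound $2B_0$. We construct $X_0,\dots,X_{Kr}\in\mathcal S$ such that
$$Z\langle R\rangle*H\sim X_i*y^{Kr-i},\qquad M(X_i)=M(Z\langle R\rangle)\,\gamma_H\,\rho_1\cdots\rho_i,$$
where $\|\rho_j-1\|_R\le C'/n$ and $C'$ depends only on $k$ and $K$. The lemma provides $X_0$.

Given $X_i$, put $g:=X_i*y^{Kr-i-1}$. The last vertex of $g*y$ has no neighbor of color 1. Changing its color to 1 gives a member $g'$ of $\mathcal S$ with the same underlying graph. By (A.1), the element $\rho_{i+1}:=M(g)^{-1}M(g')$ satisfies the required bound. If $D$ is large in terms of $K$, then
$$\|\rho_1\cdots\rho_{i+1}\|_R\le e^{C'K/D}\le2.$$
The lemma now provides $X_{i+1}$, and $M(X_{i+1}*y^{Kr-i-1})=M(g')$ by commutativity. This completes the induction.

At the end, $Z\langle R\rangle*H\sim X_{Kr}$ and $|X_{Kr}|_R\le B:=|Z|+2B_0$. One application of the defect bound and (A.3) give $p(H)\ge e^{-(C_B+o(1))nr}$, uniformly on $\mathcal H$. Since $B$ does not depend on $K$ or $D$, we may take $\log K>C_B$. Then (A.4) contradicts $\sum_Hp(H)\le1$.

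**(2) It is impossible that $0<\alpha<1$ and $\beta\ne\alpha$.** Otherwise, the step graphon $W$ of $w$ with two equal blocks is approachable and non-constant.

For $0<\varepsilon<1/2$ and a graphon $V$, let $W^V$ be obtained from $W$ by placing a rescaled copy of $V$ on $[0,\varepsilon]^2$. Then $t_F(W^V)$ equals $\varepsilon^{|F|}t_F(V)$ plus a polynomial in the densities in $V$ of smaller connected graphs. Hence $t(V)\mapsto t(W^V)$ is a triangular diffeomorphism. It follows that $W^{V_*}$ is regular, and that the vectors $t(W^V)$ cover a neighborhood of $t(W^{V_*})$. By Lemma A.4(i), $\Phi\ge-\operatorname{Ent}(W)-O(\varepsilon^2)$ on this neighborhood.

Choose a symmetric *polynomial* $V$ with values in $(0,1)$ on the closed square, close to $W^{V_*}$ in $L_1$. It is regular, and $t(V)$ lies in that neighborhood. Its gradients are polynomials, and so is the function $L$ in Lemma A.4(iii). As $\varepsilon\to0$, we can arrange $V\to W$, and the right side of (A.2) tends to zero. We thus obtain a non-constant polynomial $L$ for which $W_1:=\sigma(L)$ is approachable.

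We now apply the lemma a second time. Let $V_\varepsilon$ consist of a rescaled copy of $V_*$ on $[0,\varepsilon]^2$, a rescaled copy of $W_1$ on $[\varepsilon,1]^2$, and zeros elsewhere. Since each $F$ is connected, $\nabla t_F(V_\varepsilon)$ restricts to a positive multiple of the rescaled $\nabla t_F(V_*)$ on the first block, and of the rescaled $\nabla t_F(W_1)$ on the second. In particular, $V_\varepsilon$ is regular on the union of the two blocks.

As $W_1$ is bounded away from $0$ and $1$, Lemma A.4(i) gives
$$\Phi(t(V_\varepsilon))\ge\ell(V_\varepsilon,W_1)\to-\operatorname{Ent}(W_1).$$
By (A.2), there are $L_\varepsilon$ in the span of the functions $\nabla t_F(W_1)$ with $\sigma(L_\varepsilon)\to W_1$ in $L_2$. This span has finite dimension and is closed under convergence in measure. Hence
$$L=\sum_{F\in\mathcal F}\theta_F\,\nabla t_F(\sigma(L))\qquad\text{on }[0,1]^2$$
for some real coefficients $\theta_F$.

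Let the two free variables range over $\mathbb R$, keeping the integration variables in $[0,1]$. Both sides are real analytic, so the identity persists on $\mathbb R^2$. The right side is bounded there because $0<\sigma<1$. The polynomial $L$ is therefore constant, a contradiction.

**(3) Almost surely, $\Theta$ is constant or $\{0,1\}$-valued.** If a graphon $W$ is neither, then $0<W(x,y)<1$ and $W(x,z)\ne W(x,y)$ for a set of triples of positive measure. Indeed, otherwise a set of rows of positive measure would be constant with values in $(0,1)$. By symmetry, almost every row would then take such values and hence be constant, so $W$ would be constant.

Suppose the claim fails. Then the support of $(\Theta(U_1,U_2),\Theta(U_1,U_3))$ contains a point $(\beta,\beta')$ with $0<\beta<1$ and $\beta'\ne\beta$. By Hölder's inequality, for all $m$ and $\varepsilon>0$, the following has positive probability for three disjoint sets of $m$ vertices: all edge probabilities from the first set to the second are within $\varepsilon$ of $\beta$, and all those from the first to the third are within $\varepsilon$ of $\beta'$.

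Ramsey's theorem gives large subsets within each of which the edge probabilities are nearly constant. By compactness, we obtain two admissible matrices with a common entry $\alpha$ and with off-diagonal entries $\beta$ and $\beta'$. Step (1) gives $0<\alpha<1$. Step (2) then gives $\beta=\alpha=\beta'$, a contradiction.

**(4) The class $\mathcal C$ is small.** Otherwise, by (B1), it contains all bipartite, all co-bipartite or all split graphs. Color the two homogeneous sides of such graphs by 1 and 2. They form a system for a frame with $\chi(c,c)=\tau(c)$. Each $Z\langle m\rangle$ in this system equals $T[m]$ for an admissible matrix $T$. Lemma A.3(i) with $w=T$ and Lemma A.1(ii) show that each of the $2^{m^2}$ members with two fixed sides of size $m$ has probability at least $e^{-o(m^2)}$. This is impossible.

**(5) The converse.** Two vertices are *twins* if they form a module. A small hereditary class omits a bipartite graph, a co-bipartite graph and a split graph. Enlarge each to a graph of the same kind whose matrix between the two sides has distinct rows, distinct columns, and at least two zeros and two ones in each row and column. The enlarged graphs have no twins.

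Let $\mathcal D$ be the class of graphs with no induced copy of any of these three. It contains the given class and is small by (B1). It is closed under blow-ups, and membership is determined by some $S_k$.

To define $P'$, draw $j\ge1$ with probability $2^{-j}$, draw a uniform member of $\mathcal D$ on $[j]$, and use its step graphon. The marginals of $P'$ are supported on $\mathcal D$, and give each member on $[n]$ probability at least $2^{-o(n^2)}2^{-n}n^{-n}$. The probability function of $\frac12(P+P')$ is thus a sum of two terms. One depends only on the numbers of vertices and edges. The other vanishes outside $\mathcal D$ and lies in $[e^{-o(n^2)},1]$ on $\mathcal D$. The defect is therefore $o(n^2)$. ∎

### A.2. Proof of Theorem 2.2

Clearly (a) implies (b). Assume (b). By Sec. A.1, $\Theta$ is almost surely constant or $\{0,1\}$-valued, and $\mathcal C$ is small.

A *half graph* of order $j$ consists of distinct vertices $a_1,\dots,a_j,b_1,\dots,b_j$ with $a_i$ adjacent to $b_{i'}$ iff $i\le i'$. The remaining pairs are unrestricted.

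**(1) Half graphs in members of $\mathcal C$ have bounded order.** Suppose not. By Ramsey's theorem, we may take both sides homogeneous, with types that do not depend on the order. Let $\chi(c,c)=\tau(c)$ record these types, and put $\chi(1,2)=1$ and $\chi(2,1)=0$. Let $a$ and $b$ be single vertices of colors 1 and 2. The words in $a$ and $b$ form a system $\mathcal S$, and all its members belong to $\mathcal C$. Lemmas A.1(ii) and A.3(ii) give
$$-\log p(g)=O(m\log^2m)\qquad\text{for words }g\text{ of length }O(m).\tag{A.5}$$

Let $s$ be a power of two, $m=s^2$ and $R=(m,m)$. Put $h:=(a^s*b)^s$ and $\gamma:=M(h)M(a^m)^{-1}$. By (A.1), $\|\gamma-1\|_R=O(1/s)$. The powers $\gamma^i$ with $0\le i\le s$ thus have bounded norm. Lemma A.1(i) provides words $X_i$ of length $O(m)$ with $M(X_i)=M(Z\langle m\rangle)\gamma^i$, and hence
$$X_i*h\sim X_{i+1}*a^m.$$

Permuting the $m$ vertices of color 1 in $h$ turns $X_i*h$ into $m!/(s!)^s$ distinct labeled graphs. They have equal probability, and all extend the same labeled graph $X_i*a^m$. Therefore
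$$p(X_{i+1}*a^m)\le e^{o(m\log m)}\,\frac{(s!)^s}{m!}\,p(X_i*a^m)\le e^{-\frac13m\log m}\,p(X_i*a^m)$$
for large $m$, uniformly in $i$. After $s$ steps, $-\log p(X_s*a^m)\ge\frac13m^{3/2}\log m$. This contradicts (A.5).

**(2) The $\{0,1\}$-valued components are purely atomic.** An *atom* of $W$ is a class of points with the same row in $L_1$ that has positive measure. By symmetry, $W$ is almost everywhere constant on each product of two atoms.

Suppose a $\{0,1\}$-valued $W$ has a set $A$ of positive measure that is disjoint from all atoms. For a set of $y$ of positive measure, $W(\cdot,y)$ splits $A$ into two parts of positive measure. Otherwise almost all rows in $A$ would agree. The same applies to both parts. By induction on $d$, a sample from $W$ contains the tree of height $d$ described in (B3) with positive probability. It thus contains half graphs of every order. By step (1), such graphons have probability zero under the law of $\Theta$.

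**(3) The number of atoms is essentially bounded.** Suppose not. Each atom is sampled infinitely often. With positive probability, samples therefore contain two disjoint vertex sets whose connecting matrix has any prescribed number of distinct rows. By (B4) and step (1), they contain vertices $a_1,\dots,a_j,b_1,\dots,b_j$ whose connecting matrix is the identity or its complement, for arbitrarily large $j$.

By Ramsey's theorem, we may assume that both sides are homogeneous, and that the value of $\Theta$ within the atom of a vertex depends only on its side. There are finitely many possibilities for these data, so one of them occurs for all $j$. It defines a frame, in which $\tau$ records the values within atoms, and a colored graph $e$ on two vertices such that the configuration is $e^j$.

Drawing $m$ points from the atom of each vertex shows that $p(e^j\langle m\rangle)\ge c_j^m$ for some $c_j>0$. The induced subgraphs of the graphs $e^j\langle m\rangle$ form a system. Lemma A.1(ii) thus gives
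$$p(e^m)\ge\exp(-o(m\log m))$$
along powers of two. However, permuting $b_1,\dots,b_m$ yields $m!$ distinct graphs isomorphic to $e^m$. Hence $p(e^m)\le1/m!$, a contradiction. This proves (c).

If $r$ were not bounded in terms of $k$ under (a), there would be laws $P_i$ with $\Delta_k\equiv0$ that require more and more blocks. The law $\sum_i2^{-i}P_i$ would then satisfy (a) but not (c).

**(4) Condition (c) implies (a).** The constant components contribute a function of the numbers of vertices and edges. The other components are supported on graphs with at most $r$ classes of twins. It suffices to show that, for some $k=k(r)$, the vector $S_k$ determines such a graph up to isomorphism among all graphs.

A graph with more than $r$ classes has an induced subgraph with the same property on at most $r+1+\binom{r+1}2$ vertices: take $r+1$ representatives and a distinguishing vertex for each pair. So $S_k$ detects this property for large $k$.

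A graph with at most $r$ classes is specified by a symmetric $r\times r$ matrix $T$ of zeros and ones and a vector $x$ of class sizes. The number of induced copies of any $F$ is a polynomial $N_{F,T}(x)$. For each pair $T,T'$, consider the ideal of $\mathbb Q[x,x']$ generated by all differences $N_{F,T}(x)-N_{F,T'}(x')$. By Hilbert's basis theorem, finitely many of these differences generate it. There are finitely many pairs $T,T'$. For large $k$, equality of $S_k$ therefore implies equality of all induced counts, and hence isomorphism. ∎

### A.3. Proof of Corollary 2.4

Let $q\in(0,1)$ be the constant in question, and let $g\sim g'$. Then $p_q(g)=p_q(g')>0$.

(i) Sufficiency implies $p_W(g)p_{W'}(g')=p_W(g')p_{W'}(g)$ for $W,W'\in\mathbf T$. Letting $W'\to q$ gives $p_W(g)=p_W(g')$. Theorem 2.2 applies to each $W\in\mathbf T$, with a common $r$.

(ii) The support condition makes $p$ positive. Equality of the two posteriors gives $p_W(g)/p(g)=p_W(g')/p(g')$ for almost every $W$, and by continuity throughout the support. At $W=q$ this reads $p(g)=p(g')$, so (a) holds.

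Both converses follow from step (4) of Sec. A.2. ∎

### A.4. Proof of Lemma A.1

*Fractions.* Every element of $\mathfrak G$ has the form $x^{-1}x'$ with $x,x'\in M(\mathcal S)$. To see this, fix $x,x'\in M(\mathcal S)$. The $2^N$ words of length $N$ in these two elements have integer coefficients of size $O(N^k)$. For large $N$, two of the words therefore have the same value. Cancelling their common suffix gives $zx=z'x'$ with $z,z'\in M(\mathcal S)$. Thus $xx'^{-1}=z^{-1}z'$, and the fractions are closed under multiplication.

*Leading terms.* Let $\mathfrak G_j$ consist of those $\gamma\in\mathfrak G$ for which $\gamma-1$ has no terms of degree below $j$. Their terms of degree $j$ form a lattice $\Lambda_j$. For each $e\in\Lambda_j$, a representation as a fraction gives $Y_e^\pm\in\mathcal S$ with
$$M(Y_e^+)-M(Y_e^-)=e+\text{terms of degree}>j.$$

Group the vertex subsets of a dilation $g\langle s\rangle$ by their projections to $g$. This shows that $M(g\langle s\rangle)$ is the image of $M(g)$ under a linear map that sends each $F$ to $s^FF$ plus larger graphs. Write $s\cdot e:=\sum s^Fe_FF$. Then
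$$M(Y_e^+\langle s\rangle)-M(Y_e^-\langle s\rangle)=s\cdot e+\text{terms of degree}>j.\tag{A.6}$$
In particular, $s\cdot\Lambda_j\subset\Lambda_j$, and $e\mapsto s\cdot e$ maps the real span of $\Lambda_j$ onto itself.

*Digit expansions.* Given a scale $R$, put $l:=\log_2\max R$ and
$$s_i:=\big(\max(1,2^{-i}R_1),\ \max(1,2^{-i}R_2)\big),\qquad0\le i\le l.$$
The $c$-th coordinates of these pairs sum to at most $3R_c$. For each bound $B'$, there is a finite set $E\subset\Lambda_j$, independent of $R$, such that
$$\lambda\in\Lambda_j,\ \|\lambda\|_R\le B'\quad\Longrightarrow\quad\lambda=\sum_{i=0}^ls_i\cdot e_i\ \text{ with all }e_i\in E.\tag{A.7}$$
Indeed, at stage $i$ write the current remainder as $s_i\cdot x_i$, and let $e_i$ be a lattice point nearest to $x_i$. The vector $x_0$ is bounded by assumption. Each later $x_i$ is bounded by $2^k$ times the covering radius of the lattice. At the last stage $s_l=(1,1)$, so $x_l\in\Lambda_j$ and no remainder is left.

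*A graph depending on the scale.* We first construct $X_R\in\mathcal S$, with $|X_R|_R$ bounded uniformly in $R$, such that
$$M(X_R)\gamma\in M(\mathcal S)\qquad\text{for all }\gamma\in\mathfrak G\text{ with }\|\gamma\|_R\le2.\tag{A.8}$$
Put $\gamma_1:=\gamma$ and $B_1:=2$. Suppose $\gamma_j\in\mathfrak G_j$ and $\|\gamma_j\|_R\le B_j$. Let $E_j$ be the set in (A.7) for $B_j$. Let $X_j$ be the product, in a fixed order, of all $Y_e^-\langle s_i\rangle$ with $0\le i\le l$ and $e\in E_j$. It does not depend on $\gamma$.

Expand the term of degree $j$ of $\gamma_j$ by (A.7). Form $X_j'$ from $X_j$ by replacing each factor $Y_{e_i}^-\langle s_i\rangle$ by $Y_{e_i}^+\langle s_i\rangle$. By (A.6),
$$\gamma_{j+1}:=M(X_j)\,\gamma_j\,M(X_j')^{-1}\in\mathfrak G_{j+1}.$$
Both $|X_j|_R$ and $|X_j'|_R$ are bounded, so $\|\gamma_{j+1}\|_R\le B_{j+1}$ for a constant independent of $R$ and $\gamma$. Since $\gamma_{k+1}=1$, we obtain
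$$M(X_k*\dots*X_1)\,\gamma=M(X_k'*\dots*X_1').$$
Thus $X_R:=X_k*\dots*X_1$ satisfies (A.8).

*A fixed graph.* Apply this construction at the scale $R':=2^hR$. The factors of $X_{R'}$ with $i\le h$ form a graph $Z\langle R\rangle$, where $Z\in\mathcal S$ depends on $h$ but not on $R$. The other factors have $O(R_c)$ vertices of color $c$ in total, uniformly in $h$. By (A.1),
$$\|M(X_{R'})^{-1}M(Z\langle R\rangle)-1\|_{R'}=O(2^{-h}).$$
If $\|\gamma\|_R\le B$, then $\|\gamma-1\|_{R'}\le2^{-h}B$. For large $h$, (A.8) therefore applies to $M(X_{R'})^{-1}M(Z\langle R\rangle)\gamma$. This proves (i).

For (ii), apply (i) with a suitable bound to $\gamma=M(g)^{-1}$. Then $X*g\sim Z\langle R\rangle$, and $g$ is an induced subgraph of $X*g$. ∎

### A.5. Proof of Lemma A.2

(i) We may assume that all costs are finite. Fix $\varepsilon>0$. Given $W$, call a point $x$ in part $i$ and a point $x'$ in part $j\ne i$ *compatible* if
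$$c(g_{ij},W(x,x'))\le c(g_{ij},w_{ij})+\varepsilon.$$
Since $w\in\mathcal K_n$, the pairwise compatible $n$-tuples have positive measure for a set of $W$ of positive probability. Fix such a $W$, and a small $\eta>0$ depending only on $n$.

By Lebesgue's density theorem, there are intervals $I_1,\dots,I_n$ such that incompatible pairs have relative measure at most $\eta/n^2$ in each $I_i\times I_j$. Sample a graph from $W$ using $N:=128^m$ uniform points from each interval. With probability at least $1/2$, incompatible pairs have density at most $\eta$ between any two parts.

On this event, we find homogeneous sets of size $m$, one in each part, that are mutually compatible. Call a vertex *good* if it is incompatible with at most $\sqrt\eta N$ vertices of each other part. At least half of each part is good.

Process the parts in order, maintaining a selected set $A$ of at most $2nm$ good vertices. In the next part, at least $N/4$ good vertices are incompatible with at most $8nm\sqrt\eta$ members of $A$. For small $\eta$, this number is at most $m/n$, and $A$ has at most $2^m$ subsets of that size or less. So at least $N/2^{m+2}\ge4^{2m}$ of these vertices have the same set of incompatible partners in $A$. Delete those partners from $A$, and add a homogeneous set of $2m$ of the new vertices, which exists by Ramsey's theorem. Each selected set loses at most $m$ vertices overall.

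Now take $m$ uniform points from each interval. By a union bound, they are mutually compatible and form $n$ homogeneous sets with probability at least $\frac12N^{-nm}$. This event does not involve the edges between parts. Given the event, those edges agree with $g$ with probability at least
$$\exp\Big(-m^2\sum_{i<j}\big(c(g_{ij},w_{ij})+\varepsilon\big)\Big).$$
Requiring the points to lie in their intervals costs a factor $\prod_i|I_i|^m$. This is $e^{-O(m)}$, uniformly on a set of $W$ of positive probability. Finally, choose the most likely of the $2^n$ types of blow-up. Since $\log128<5$, letting $\varepsilon\to0$ proves (i).

(ii) Use $\{0,1\}$-valued $W$ whose samples lie in $\mathcal C$, and call a pair compatible if its adjacency agrees with $g$. By (B2), the new vertices have only $m^{O(1)}$ different neighborhoods in $A$, and any $\exp(C\log^2m)$ vertices contain a homogeneous set of size $2m$. The same argument therefore works with $N=\exp(O(\log^2m))$. ∎

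### A.6. Proof of Lemma A.3

Disjoint unions of cliques, all of color 1, form a system for $\chi\equiv0$ and $\tau\equiv1$. By Lemma A.1(i), it has a member $Z$ such that, for each power of two $s$, the graph $Z\langle s\rangle$ is equivalent to a graph with at least $s$ isolated vertices. Put $z:=|Z|$, which depends only on $k$.

Fix $K\ge1$, and choose a power of two $s$ with $m/K\le s<2m/K$. Consider any $zs$-blow-up of $T[2zK]$. It has $J$ modules, one for each index of $T$.

Suppose $T_{ii}=0$. The $i$-th module consists of $2zK$ mutually non-adjacent homogeneous sets of size $zs$. If $K$ of them are independent, the module contains an independent set of size $m$. Otherwise $zK$ of them are cliques, and the module contains the disjoint union of $K$ copies of $Z\langle s\rangle$ as an induced subgraph. This union is equivalent to a graph with an independent set of size $Ks\ge m$. The case $T_{ii}=1$ follows by complementation.

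We can thus reach $T[m]$ by passing to induced subgraphs and making at most $J$ exchanges of equivalent graphs. All graphs involved have between $m$ and $4z^2Jm$ vertices.

For (i), start from the blow-up given by Lemma A.2(i) for $w[2zK]$. We obtain
$$-\log p(T[m])\le16z^4m^2\sum_{i,j}c(T_{ij},w_{ij})+\frac{40z^3J}{K}\,m^2+o(m^2),$$
and $K$ is arbitrary. For (ii), take $K=1$ and use Lemma A.2(ii). ∎

### A.7. Proof of Lemma A.4

*Part (i).* We first show that, for arrays $v_n$ on $[n]$ with entries in $[0,1]$,
$$w_n\in\mathcal K_n,\quad t(v_n)\to t\quad\Longrightarrow\quad\limsup\ell(v_n,w_n)\le\Phi(t).\tag{A.9}$$
Round the entries of $v_n$ independently to obtain a random graph $g$. Then $t(g)\to t$ in probability, and the nonpositive variable $\ell(g,w_n)$ has mean $\ell(v_n,w_n)$. So there are graphs $g_n$ with $t(g_n)\to t$ and $\ell(g_n,w_n)\ge(1+o(1))\ell(v_n,w_n)$. By Lemma A.2(i), $g_n$ has a blow-up $g_n'$ with
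$$2|g_n'|^{-2}\log p(g_n')\ge\ell(g_n,w_n)-11/n.$$
Since $t(g_n')=t(g_n)+O(1/n)$, (A.9) follows.

Now let $w_n\to W$. Define $v_n$ as the cell average of $V$ on cells where $\delta/2\le w_n\le1-\delta/2$, and as $w_n$ elsewhere. Then $v_n\to V$ in measure, and $\ell(v_n,w_n)\to\ell(V,W)$ by bounded convergence. Apply (A.9).

*Part (ii).* Let $\theta\ne0$, and choose $F$ of maximal order $j$ with $\theta_F\ne0$. Evaluate $\sum_{F'}\theta_{F'}t_{F'}$ on graphons with $j$ equal steps and values $x_{ab}$. The monomial $\prod_{ab\in E(F)}x_{ab}$ arises only from $F$. The sum is therefore non-constant, and its gradient is nonzero at some step graphon.

By finite dimensionality, there are finitely many step graphons such that no nonzero $\theta$ has vanishing gradient at all of them. Place them on equal diagonal blocks, with zeros elsewhere. On every block, $\nabla t_F$ is multiplied by the same positive factor, which depends only on $F$. The resulting graphon is thus regular. Regularity is an open condition, so we may move its values into $(0,1)$.

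*Part (iii).* Write $\Phi:=\Phi(t(V))$. By regularity, there are bounded symmetric functions $b_F$, supported on $S$, with $\int b_F\nabla t_{F'}(V)=\mathbb I\{F=F'\}$. The map $x\mapsto t(V+\sum x_Fb_F)$ is then a local diffeomorphism at zero. All limits below are taken along subsequences.

**Step 1: Typical graphs near $V$ attain $\Phi$.** Choose graphs $g_n$ on $[n]$ with $t(g_n)\to t(V)$ and $2n^{-2}\log p(g_n)\to\Phi$. Apply Lemma A.1(i), with $B=2$, to the system of all graphs of one color under disjoint union. Fix a small $\varepsilon>0$ and a power of two $m\in(\varepsilon n/2,\varepsilon n]$. Put $X_0:=Z\langle m\rangle$ and $n':=n-|X_0|$.

There is a graphon $V'=V+\sum x_Fb_F$, with $|x|=O(\varepsilon)$, such that
$$(n'/n)^{|F|}\,t_F(V')+(|X_0|/n)^{|F|}\,t_F(X_0)=t_F(V)\qquad\text{for all }F\in\mathcal F.$$
Let $H$ be a graph on $[n']$ with independent edges, whose probabilities are the cell averages of $V'$. Then $t(H*X_0)\to t(V)$ in probability. Consequently, for each graph $F$ with at most $k$ vertices, the induced counts of $F$ in $H*X_0$ and in $g_n$ differ by $o(n^{|F|})$.

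With probability tending to one, $\gamma:=M(H*X_0)^{-1}M(g_n)$ therefore has norm at most 2 at scale $(m,m)$. The lemma then gives $X$ with $H*X\sim g_n$, and so $p(H)\ge e^{-\Delta(n)}p(g_n)$.

Let $\varepsilon\to0$ slowly, condition on this event, and rename $n'$ as $n$. The conditioning changes the Shannon entropy $\mathsf H$ by $o(n^2)$. We obtain random graphs $H$ on $[n]$ with
$$\mathbb E\|H-V\|_\square\to0,\qquad\tfrac2{n^2}\mathsf H(H)\to\operatorname{Ent}(V),\qquad\tfrac2{n^2}\log p(H)\ge\Phi-o(1).$$

**Step 2: The bound in (A.9) is attained with $v_n\to V$ in $L_2$.** Given $H$, draw $w$ from the posterior of the array $(\Theta(U_i,U_j))_{i<j\le n}$ given $G_n=H$. Then $w\in\mathcal K_n$ almost surely. Put $v:=\mathbb E[H\,|\,w]$.

The log-density of the posterior with respect to the prior is $\frac{n^2}2\ell(H,w)-\log p(H)$. Its expectation is at least the mutual information $I(H;w)$. By subadditivity of entropy,
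$$I(H;w)\ge\mathsf H(H)-\tfrac{n^2}2\,\mathbb E\operatorname{Ent}(v).$$
Since $\ell$ is affine in its first argument, it follows that
$$\mathbb E\big[\ell(v,w)+\operatorname{Ent}(v)\big]\ge\Phi+\operatorname{Ent}(V)-o(1).$$
The integrand is nonpositive, and $\mathbb E\|v-V\|_\square\to0$ by Jensen's inequality. We can hence select realizations $(v_n,w_n)$ with $\|v_n-V\|_\square\to0$ and
$$\ell(v_n,w_n)+\operatorname{Ent}(v_n)\ge\Phi+\operatorname{Ent}(V)-o(1).$$

By (A.9), $\liminf\operatorname{Ent}(v_n)\ge\operatorname{Ent}(V)$. On the other hand, $v_n\to V$ weakly in $L_2$, the concave functional $\operatorname{Ent}$ is weakly upper semicontinuous, and
$$\operatorname{Ent}\Big(\frac{v_n+V}2\Big)\ge\frac{\operatorname{Ent}(v_n)+\operatorname{Ent}(V)}2+\frac12\|v_n-V\|_2^2.$$
Therefore $v_n\to V$ in $L_2$, and $\ell(v_n,w_n)\to\Phi$.

**Step 3: The first-order condition.** Let $E_n$ be the union of the cells on which $\delta/2\le v_n\le1-\delta/2$. The measure of $S\setminus E_n$ tends to zero. On $E_n$ put $L_n:=\log(w_n/(1-w_n))$, so that
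$$\int_{E_n}|L_n|\le\tfrac2\delta\,|\ell(v_n,w_n)|=O(1).$$
For a function $f$, let $f^{(n)}$ denote its cell average on $E_n$, extended by zero. Let $d_n$ be the distance in $L_1(E_n)$ from $L_n$ to the span of the functions $\nabla t_F(V)^{(n)}$. By duality, there is an array $u_n$ supported on $E_n$ with
$$|u_n|\le1,\qquad\int u_nL_n=d_n,\qquad\int u_n\nabla t_F(V)=0\ \text{ for all }F.$$

For a small fixed $\lambda>0$, consider
$$\psi_n(x):=t\Big(v_n+\lambda u_n+\sum_Fx_Fb_F^{(n)}\Big)-t(V).$$
We have $\psi_n(0)=O(\lambda^2)+o(1)$. Since $b_F^{(n)}\to b_F$ in $L_1$, the Jacobian of $\psi_n$ is $\mathrm{Id}+O(\lambda+|x|)+o(1)$. By the contraction principle, $\psi_n$ has a zero of size $O(\lambda^2)+o(1)$. The corresponding array has entries in $[0,1]$ and densities $t(V)$. Applying (A.9) to it gives
$$\Phi+\lambda\limsup d_n-O(\lambda^2)\le\Phi.$$
Letting $\lambda\to0$ shows that $d_n\to0$.

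The coefficients of the best approximations to $L_n$ are bounded, because the gradients are linearly independent on $S$. Along a subsequence, $L_n$ thus converges in measure on $S$ to a linear combination $L$ of the gradients. Hence $w_n\to\sigma(L)$ in $L_1(S)$, which gives approachability when $S=[0,1]^2$. Finally, Pinsker's inequality gives
$$2\|v_n-w_n\|_2^2\le-\ell(v_n,w_n)-\operatorname{Ent}(v_n),$$
and (A.2) follows in the limit. ∎

## APPENDIX B: GRAPH LIMITS AND HEREDITARY CLASSES

*Graph limits.* See [16] for the following facts. The homomorphism density of $F$ is $t_F(V)=\int\prod_{ab\in E(F)}V(x_a,x_b)\,dx$. It is continuous in the cut norm $\|V\|_\square=\sup_{A,B}|\int_{A\times B}V|$, and $W\mapsto p_W(g)$ is continuous on $\mathbf W$. The densities of connected graphs with at most $k$ vertices determine, continuously, the limiting induced densities of all graphs with at most $k$ vertices. A graph on $[n]$ with independent edges has expected cut distance $O(n^{-1/2})$ from its mean.

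To obtain $\nabla t_F(V)(x,y)$, delete the factor of one edge $ab$ from the integral, fix $x_a=x$ and $x_b=y$, sum over the edges, and symmetrize. This function is bounded and depends continuously on $V$ in $L_1$. For symmetric $b$,
$$t_F(V+b)=t_F(V)+\int b\,\nabla t_F(V)+O(\|b\|_\infty^2)\qquad\text{as }\|b\|_\infty\to0.$$

*Hereditary classes.* A graph is co-bipartite if its vertices divide into two cliques, and split if they divide into a clique and an independent set.

**(B1)** (Alekseev [1]; Bollobás and Thomason [2]). A hereditary class is small if and only if it omits a bipartite graph, a co-bipartite graph and a split graph.

**(B2)** For each small hereditary class, there are $c>0$ and $d<\infty$ with two properties. First, every member with $N$ vertices has a homogeneous set of size at least $\exp(c\sqrt{\log N})$ (Erdős and Hajnal [8]). Second, the vertices outside any vertex set $A$ have at most $(|A|+1)^d$ different neighborhoods in $A$. This is Sauer's lemma [21]: if neighborhoods shattered arbitrarily large sets, the class would have at least $2^{\lfloor n^2/4\rfloor}$ members on $[n]$.

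**(B3)** (Hodges [11], after Shelah). A *tree of height $d$* consists of distinct vertices $y_s$, indexed by binary words of length less than $d$, and $x_{s'}$, indexed by words of length $d$. The vertex $x_{s'}$ is adjacent to $y_s$ if $s'$ begins with $s1$, and non-adjacent if $s'$ begins with $s0$. For every $j$, a graph containing a sufficiently high tree contains a half graph of order $j$.

**(B4)** (Ding, Oporowski, Oxley and Vertigan [6]). For every $j$, a matrix of zeros and ones with sufficiently many distinct rows contains, after permuting rows and columns, one of three $j\times j$ submatrices: the identity, its complement, or the matrix with ones exactly on and above the diagonal.
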